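# The Exact Efficiency Limit of Real-Valued Probabilistic Counting

Claude

*Autonomous unpublished manuscript*

**ABSTRACT. Several different data sketches estimate the cardinality $c$ of a stream with variance close to $c^2/m$ from $m$ stored real numbers. We prove that this is a limit for all continuous, recursively computable sketches of dimension $m$, and we determine the limit exactly. When quantities accumulate by maxima, every such sketch of a random set can be simulated exactly from a single order statistic of that set. The bottom-$m$ sketch is therefore optimal for every loss function and every universe size. The proof uses the dimension of the state space to produce a Cohen–Macaulay complex. When quantities accumulate by addition, the same simulation is possible up to an explicit error in total variation. In both cases the minimax mean squared relative error tends to $1/(m-1)$ as the universe and the range of quantities grow, and the minimax error probability tends to an explicit Gamma probability. The same values hold for arbitrary random projections of integer counts read in floating point.**

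## 1 Introduction

A probabilistic counting algorithm estimates the number $c$ of distinct types in a data stream from a small randomised summary, called a sketch. Once the sketch has been chosen, finding the best estimator is a classical statistical problem. Choosing the sketch is a problem of experimental design, and much less is known about it.

Clifford & Cosma (2012) compared several sketches built from real numbers: independent maxima, higher order statistics, and projections on stable variables of small index. After allowing for the number $m$ of values stored, each gave asymptotic variance $c^2/m$. They explained part of this coincidence by showing that a stable projection is governed by its largest term. Their comparison leaves a basic question open. Is $c^2/m$ a feature of these constructions, or the most that $m$ real registers can deliver? A competitor might use dependent hash values, an arbitrary projection matrix, or a nonlinear update that couples the registers.

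We show that none of these devices helps. Our assumptions are that the sketch depends continuously on the accumulated quantities, that it can be updated from its current value, and that its state space has dimension at most $m$. There are three main results.

1. If quantities accumulate by maxima, the sketch is no more informative, in the sense of Blackwell, than the $m$th order statistic of the randomly labelled types (Theorem 1). This involves no approximation and holds for all cardinalities at once.
2. If quantities accumulate by addition, the same is true up to an error that vanishes as the range of the quantities grows (Theorem 2). Thus the link between projections and maximal terms holds for every matrix.
3. In both cases the limiting minimax risk is that of estimating the rate of an exponential distribution from $m$ observations (Theorem 3). With suitable normalising constants, the maximal-term and stable projection estimators attain it.

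The resource measured throughout is dimension, as is usual for linear sketches. We make no claim about the best encoding in bits.

Section 2 sets out the model and reviews earlier work. Sections 3 and 4 treat accumulation by maxima and by addition. Section 5 derives the common minimax risk, and Section 6 discusses the scope of the results.

## 2 Definitions and history

A stream consists of pairs $(i_t,d_t)$, with type $i_t\in\mathcal I=\{1,\dots,n\}$ and quantity $d_t>0$. The accumulation vector $a\in[0,\infty)^n$ starts at zero, and each pair replaces $a_{i_t}$ by $a_{i_t}\oplus d_t$. The operation $\oplus$ is either the maximum $\vee$ or addition, and it acts on vectors coordinatewise. We write $T$ for the support of $a$, $1_T$ for its indicator vector, and $c=|T|$.

**Definition.** Let $m\ge1$, and let $S$ be a separable metric space of covering dimension at most $m$. A *sketch of dimension $m$* is a continuous map $\Phi:[0,\infty)^n\to S$ that is recursively computable, meaning that
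$$
\Phi(a)=\Phi(a')\quad\Longrightarrow\quad \Phi(a\oplus v)=\Phi(a'\oplus v)\quad\text{for all }v\ge0. \tag{1}
$$
It is a *maximal sketch* if $\oplus$ is $\vee$, and an *additive sketch* if $\oplus$ is $+$.

The space $S$ may be any subset of $\mathbb R^m$, or any finite union of $m$-dimensional polyhedra. The maximal-term sketch $\Phi_j(a)=\max_i a_ih_j(i)$, $j=1,\dots,m$, is a maximal sketch. More generally, let $*$ be any continuous, commutative and associative merge operation on $S$, and let $\varphi_i$ be continuous paths with $\varphi_i(x)*\varphi_i(y)=\varphi_i(x\vee y)$. Then $\varphi_1(a_1)*\dots*\varphi_n(a_n)$ is a maximal sketch. Every $m\times n$ matrix $A$ gives an additive sketch $Aa$.

A maximal sketch is only required to estimate $c$ from $\Phi(1_T)$, since every $d_t$ can be replaced by 1. An additive sketch is affected by repetitions, so we require it to work whenever the non-zero entries of $a$ lie in a given range $[1,B]$.

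The map $\Phi$ and the estimator may depend measurably on a random seed. No independence between types or registers is assumed. The estimator may be discontinuous, so any rounding of a sketch is also covered. Theorems 1 and 2 are stated for a fixed $\Phi$, and apply to each value of the seed.

**Remark 1.** Neither condition in the definition can be dropped. The continuous function $\sum_i\min(a_i,1)$ equals $c$ on the inputs considered, but violates (1). The function $\sum_i2^{-i}\mathbb I(a_i>0)$ satisfies (1) and stores $T$ in one real number, but is discontinuous.

Continuity of the merge operation alone is also insufficient. Take the pairs $(T,r)$, $0\le r\le1$, and identify all those with $r=0$. The result is a connected one-dimensional star. On it, the continuous merge $(T,r)*(T',r')=(T\cup T',\min(r,r'))$ stores $T$ exactly if type $i$ is hashed to $(\{i\},1)$.

To compare sketches, let $\mathrm P_c$ be the law under which $T$ is uniform among the subsets of size $c$. Any fixed set acquires this law when the types are relabelled by a random permutation. We say that an observation $X$ *can be simulated from* $Y$ if a single Markov kernel, not depending on $c$, carries the law of $Y$ to that of $X$ under every $\mathrm P_c$. This is the ordering of Blackwell (1953).

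Let $J_k=J_k(T)$ be the $k$th smallest element of $T\cup\{n+1,n+2,\dots\}$. If $c<k$, then $J_k=n+k-c$ reveals $c$. Otherwise
$$
\mathrm P_c(J_k=j)=\binom{j-1}{k-1}\binom{n-j}{c-k}\Big/\binom nc,\qquad k\le j\le n. \tag{2}
$$
Given $J_k=j\le n$, the preceding elements form a uniform subset of $\{1,\dots,j-1\}$ of size $k-1$. Hence $(J_1,\dots,J_k)$, the *bottom-$k$ sketch*, can be simulated from $J_k$.

### 2.1 Earlier work

Probabilistic counting of distinct types began with Flajolet & Martin (1985). Sketches based on order statistics were developed by Cohen (1997), Bar-Yossef *et al.* (2002), Beyer *et al.* (2007) and Giroire (2009), and weighted maxima by Stoev *et al.* (2007). Stable projections are due to Indyk (2006). Cormode *et al.* (2003) applied them to cardinality, and Li (2008) and Clifford & Cosma (2012) gave efficient estimators for small index.

The closest lower bound is that of Chassaing & Gerin (2006), who find the best estimator for Giroire's array of order statistics. They also prove that the usual bottom-$m$ estimator has minimum variance among unbiased estimators based on that sketch; see also Cohen (2015). In these results the sketch is fixed.

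For storage in bits, the optimal order of magnitude is known (Indyk & Woodruff, 2003; Kane *et al.*, 2010; Jayram & Woodruff, 2013; Błasiok, 2020). Pettie & Wang (2021) and Jiang *et al.* (2026) obtain sharp constants for *linearizable* sketches, whose cells can be examined in a fixed order. Bounds in bits do not restrict a register of unlimited precision or range. Table 1 summarises the position.

**Table 1.** Lower bounds for cardinality estimation.

| Source | Sketches covered | Cost | Precision of the bound |
|---|---|---|---|
| Chassaing & Gerin (2006) | Specified order statistics | Reals | Best unbiased estimator |
| Jayram & Woodruff (2013) | All | Bits | Up to a constant factor |
| Pettie & Wang (2021) | Linearizable | Entropy | Sharp leading constant |
| Jiang *et al.* (2026) | Linearizable | Fixed bit length | Sharp leading constant |
| Theorem 1 | All maximal | Dimension | Exact for all $m$, $n$ and losses |
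| Theorem 3 | All maximal or additive | Dimension | Exact limit for each $m$ |

Our proofs draw on ideas from other fields. Lawson (1970, 1971) bounded the breadth of a suitably connected topological semilattice in terms of its dimension. In our setting, breadth at most $m$ means that every set has a subset of at most $m$ types with the same sketch. Remark 2 shows that this is too weak for Theorem 1, so we prove a homological strengthening. The passage from vanishing homology to a Cohen–Macaulay dual complex follows Eagon & Reiner (1998). Beta laws arising from a bounded number of decisive points are familiar in random convex programming (Campi & Garatti, 2008).

Proposition 3 is a continuous counterpart of the linearisation theorem of Li *et al.* (2014), and closed congruences on cones were studied by Keimel (1971). Our use of random weights is in the spirit of the isolation lemma of Mulmuley *et al.* (1987).

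## 3 Order statistics

Throughout this section $\Phi$ is a maximal sketch of dimension $m$.

### 3.1 A topological constraint

We use Čech cohomology with rational coefficients for compact metric spaces. A space is *acyclic* if its reduced cohomology vanishes, as it does for a contractible space. We need three standard facts (Godement, 1958; Spanier, 1966; Bredon, 1997).

- **(T1)** If $X$ has covering dimension at most $m$ and $Y\subseteq X$ is closed, then $H^q(X,Y)=0$ for $q>m$.
- **(T2)** A continuous surjection with acyclic fibres induces an isomorphism in cohomology (Vietoris–Begle).
- **(T3)** The Mayer–Vietoris sequence holds for any two compact subsets. If a space has a finite closed cover whose non-empty intersections are all acyclic, then it has the cohomology of the nerve of the cover (Leray).

For non-empty $F\subseteq\mathcal I$, put
$$
\Delta_F=\{R\subseteq F:\ \Phi(1_R)\ne\Phi(1_F)\}.
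$$
If $R\subseteq R'\subseteq F$ and $\Phi(1_R)=\Phi(1_F)$, then (1) with $v=1_{R'}$ gives $\Phi(1_{R'})=\Phi(1_F)$. So $\Delta_F$ is a simplicial complex, possibly with no faces.

**Proposition 1.** *For every $q\ge m-1$, we have $\tilde H^q(\Delta_F)=0$.*

*Proof.* Since $q\ge0$, we may assume that $\Delta_F$ has a vertex. Restrict $\Phi$ to the cube $C=[0,1]^F$, with the other coordinates set to zero.

*The fibres.* If $\Phi(a)=\Phi(a')$, then (1) gives $\Phi(a\vee a')=\Phi(a')$. Each fibre is therefore compact and closed under $\vee$. Joining one maximiser of each coordinate shows that the fibre of $a$ has a greatest element, which we call $\bar a$.

If $a\le v\le\bar a$, then $\Phi(v)=\Phi(a\vee v)=\Phi(\bar a\vee v)=\Phi(a)$. Thus each fibre is star-shaped about its greatest element. If $a\le v$, then $\Phi(\bar a\vee v)=\Phi(v)$, so $\bar a\le\bar v$. Finally, $\bar a_i=1$ if and only if $\Phi(a\vee1_{\{i\}})=\Phi(a)$, which is a closed condition on $a$.

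*Two contractible sets.* Define
$$
P=\bigcup_{R\in\Delta_F}\{a\in C: a\le\overline{1_R}\},\qquad
U=\{a\in C:\bar a_i=1\text{ for some }i\in F\}.
$$
Both sets are compact unions of fibres. The set $P$ is closed downwards, so it is star-shaped about $0$. The set $U$ is closed upwards, so it is star-shaped about $1_F$.

*Their intersection.* Cover $P\cap U$ by the closed sets $Z_i=\{a\in P:\bar a_i=1\}$. For non-empty $R\subseteq F$, write
$$
Z_R=\bigcap_{i\in R}Z_i=\{a\in P:\bar a\ge1_R\}.
$$
If $R\in\Delta_F$, then $1_R\in Z_R$. Conversely, if $a\in Z_R$, then $\overline{1_R}\le\bar a\le\overline{1_{R'}}\ne1_F$ for some $R'\in\Delta_F$, and so $R\in\Delta_F$. The nerve of the cover is therefore $\Delta_F$.

Each non-empty $Z_R$ is contractible. First move $a$ linearly to $a\vee1_R$; this stays in the fibre of $a$. Then move linearly down to $1_R$; this stays in $P$ and above $1_R$. By (T3),
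$$
\tilde H^q(\Delta_F)\cong\tilde H^q(P\cap U)\cong\tilde H^{q+1}(P\cup U).
$$

*The dimension.* Put $X=\Phi(C)$ and $Y=\Phi(P\cup U)$. By (T2), $X$ is acyclic. Since $P\cup U$ is a union of whole fibres, (T2) also shows that it has the cohomology of $Y$. The exact sequence of the pair $(X,Y)$ now gives
$$
\tilde H^q(\Delta_F)\cong\tilde H^{q+1}(Y)\cong H^{q+2}(X,Y).
$$
The last group vanishes by (T1), because $q+2>m$. ∎

### 3.2 Counting the sets with a given sketch

For a face $\sigma$ of a complex $\Gamma$, the *link* $\operatorname{lk}\sigma$ consists of the sets $\tau$ disjoint from $\sigma$ with $\sigma\cup\tau\in\Gamma$. We use two further results, again with rational coefficients.

- **(A1)** If $\Delta$ is a complex on a non-empty ground set $R$, and $\Delta^*=\{\tau\subseteq R:R\setminus\tau\notin\Delta\}$, then $\tilde H_j(\Delta^*)\cong\tilde H^{|R|-j-3}(\Delta)$. This is combinatorial Alexander duality (Björner & Tancer, 2009).
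- **(A2)** Suppose all maximal faces of $\Gamma$ have $d$ elements, and $\tilde H_j(\operatorname{lk}\sigma)=0$ for every $\sigma\in\Gamma$ and $j\le d-|\sigma|-2$. Then $\Gamma$ is Cohen–Macaulay (Reisner, 1976). Consequently (Stanley, 1996, Chapter II), there are integers $h_r\ge0$ with
$$
\sum_{\sigma\in\Gamma}x^{|\sigma|}=\sum_{r=0}^dh_rx^r(1+x)^{d-r}.
$$

Let $f_c(s)$ be the number of sets $T$ of size $c$ with $\Phi(1_T)=s$.

**Proposition 2.** *For every state $s$ there are integers $g_j(s)\ge0$, not depending on $c$, such that*
$$
f_c(s)=\sum_{j=m}^ng_j(s)\binom{n-j}{c-m},\qquad m\le c\le n. \tag{3}
$$

*Proof.* If no set of size at least $m$ has sketch $s$, take all $g_j(s)=0$. Otherwise, the sets with sketch $s$ are closed under unions, so there is a largest one, $F$. Put $d=|F|-m\ge0$, and consider the complex
$$
\Gamma=\{\sigma\subseteq F:\ |\sigma|\le d,\ \Phi(1_{F\setminus\sigma})=s\}.
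$$
Let $\sigma\in\Gamma$ with $|\sigma|<d$, and put $R=F\setminus\sigma$. The link of $\sigma$ consists of the faces of $\Delta_R^*$ with at most $d-|\sigma|$ elements. Homology in degree $j$ depends only on faces with at most $j+2$ elements. Hence, for $-1\le j\le d-|\sigma|-2$,
$$
\tilde H_j(\operatorname{lk}\sigma)\cong\tilde H_j(\Delta_R^*)\cong\tilde H^{|R|-j-3}(\Delta_R).
$$
Since $|R|=m+d-|\sigma|$, the last degree is at least $m-1$. The group therefore vanishes by Proposition 1.

The case $j=-1$ says that the link has a vertex. So every maximal face of $\Gamma$ has $d$ elements, and (A2) applies. For $c\ge m$, the number $f_c(s)$ counts the faces of size $|F|-c$, whence
$$
f_c(s)=\sum_{r=0}^dh_r\binom{d-r}{c-m}.
$$
Take $g_{n-d+r}(s)=h_r$, and set the remaining coefficients to zero. ∎

### 3.3 The best maximal sketch

**Theorem 1.** *For every maximal sketch $\Phi$ of dimension $m$, the observation $\Phi(1_T)$ can be simulated exactly from $J_m$. Conversely, for $n\ge m$, there is a maximal sketch of dimension $m$ that determines $J_m$.*

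*Proof.* If $J_m>n$, then $c$ is known, and we can draw a set of that size and compute its sketch. It remains to treat $m\le c\le n$. Summing (3) over $s$, and (2) over $j$, gives
$$
\sum_{j=m}^n\Big\{\sum_sg_j(s)\Big\}\binom{n-j}{c-m}=\binom nc=\sum_{j=m}^n\binom{j-1}{m-1}\binom{n-j}{c-m}.
$$
The square matrix with entries $\binom{n-j}{c-m}$ is triangular with unit diagonal when indexed by $n-j$ and $c-m$. It is therefore invertible, and $\sum_sg_j(s)=\binom{j-1}{m-1}$. Thus
$$
K(s\mid j)=g_j(s)\Big/\binom{j-1}{m-1}
$$
is a Markov kernel. By (2) and (3), $\sum_j\mathrm P_c(J_m=j)K(s\mid j)=f_c(s)/\binom nc$, as required.

For the converse, put $x_i=(n+1-i)a_i$. Let $\tau(x)$ be the $m$th largest coordinate of $x$, and define $\Phi_i(a)=x_i\vee\tau(x)$ for $i\in\mathcal I$. This map is continuous. Its smallest coordinate is repeated at least $n-m+1$ times, so its image lies in a finite union of $m$-dimensional subspaces. For any $y\ge0$, raising all coordinates of $x\vee y$ to at least $\tau(x)$ does not change its $m$th largest coordinate. This gives (1). If $c\ge m$, the smallest coordinate of $\Phi(1_T)$ is $n+1-J_m$. If $c<m$, that coordinate is zero and $\Phi(1_T)$ has support $T$. ∎

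Given any maximal sketch and estimator, we can therefore relabel the types at random, record $J_m$, and simulate the estimator. On every set of size $c$, the resulting risk equals the original risk averaged over sets of that size. So the bottom-$m$ sketch is optimal for every loss, under both the minimax criterion and any prior on $c$.

**Corollary 1.** *Let $m\ge3$, and let $\hat c$ be an unbiased estimator based on a randomised maximal sketch of dimension $m$. For each $m\le c\le n$, its variance averaged over sets of size $c$ is at least the variance of $n(m-1)/(J_m-1)$. As $n\to\infty$ with $c$ fixed, this bound is at least $c(c-m+1)/(m-2)-o(1)$.*

*Proof.* Simulate $\hat c$ from $J_m$. Its conditional expectation given $J_m$ is unbiased and has no larger variance. By the invertibility just used, there is only one unbiased function of $J_m$ on $\{m,\dots,n\}$, and (2) shows that it is $n(m-1)/(J_m-1)$. Finally, $J_m/n$ converges in distribution to $\mathrm{Beta}(m,c-m+1)$, and Fatou's lemma gives the stated bound. ∎

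**Remark 2.** Bounded breadth alone does not give Theorem 1. Take four types, report a special symbol if $T$ contains $\{1,2\}$ or $\{3,4\}$, and otherwise report $T$. This summary is recursively computable and has breadth 2. Its laws under $\mathrm P_2$ and $\mathrm P_3$ are at total variation distance $2/3$, whereas those of $J_2$ are at distance $1/2$. By Theorem 1, it is not the restriction of any maximal sketch of dimension 2. This is the square example used by Matoušek & Škovroň (2007) in their study of degeneracy in optimisation.

## 4 Random projections

### 4.1 Additive sketches are linear

**Proposition 3.** *Every additive sketch of dimension $m$ has the form $\Phi(a)=\Psi(Aa)$, for a real $m\times n$ matrix $A$ and a Borel map $\Psi$.*

*Proof.* For $t>0$, put $O_t=(t,\infty)^n$. Let $W_t$ be the set of vectors $w$ such that $\Phi$ is constant on the intersection of $O_t$ with each line parallel to $w$. It is closed under scalar multiplication. If $w,w'\in W_t$, then $\Phi$ is locally constant in direction $w+w'$, because $O_t$ is open. Convexity then gives $w+w'\in W_t$. So $W_t$ is a subspace.

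Suppose that a complement $V$ of $W_t$ has dimension greater than $m$. Let $a_0=(t/2,\dots,t/2)$. The map $\Phi$ is not injective on any closed ball about $a_0$ in $a_0+V$, since it would then embed that ball in $S$. Hence there are points $a_r\to a_0$ and non-zero vectors $w_r\to0$ in $V$ with $\Phi(a_r+w_r)=\Phi(a_r)$. For large $r$, every $a\in O_t$ satisfies $a\ge a_r$, so (1) gives
$$
\Phi(a+w_r)=\Phi(a)\qquad\text{for all }a\in O_t.
$$
Pass to a subsequence along which $w_r/\|w_r\|\to w\in V$. Suppose $a$ and $a+sw$ lie in $O_t$, with $s>0$. For large $r$, the point $a+\lfloor s/\|w_r\|\rfloor w_r$ is reached from $a$ by steps $w_r$ within $O_t$. These points converge to $a+sw$, so $\Phi(a+sw)=\Phi(a)$ by continuity. The unit vector $w$ thus belongs to $V\cap W_t$, a contradiction.

The subspaces $W_t$ decrease as $t\downarrow0$. They are therefore eventually equal to a subspace $W$ of codimension at most $m$. If $a-a'\in W$, then $\Phi(a+2t1_{\mathcal I})=\Phi(a'+2t1_{\mathcal I})$ for all $t>0$, and hence $\Phi(a)=\Phi(a')$. Choose $A$ with kernel $W$. The induced map $\Psi$ is continuous on each compact set $A([0,M]^n)$, so it is Borel. ∎

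### 4.2 Reduction to an order statistic

Fix $B>2$. Independently for all types, and independently of $T$, draw $\log w_i$ uniformly on $[0,\log(B/2)]$ and $u_i$ uniformly on $[1,2]$. Set
$$
a_i=w_iu_i\,\mathbb I(i\in T). \tag{4}
$$
The non-zero entries of $a$ lie in $[1,B]$, and their distribution does not depend on the sketch.

**Theorem 2.** *Let $\Phi$ be an additive sketch of dimension $m$, let $k\ge m$, and let $0<\gamma<1$. There is a Markov kernel, not depending on $c$, that carries $J_k$ to an observation whose law under $\mathrm P_c$ is within total variation distance*
$$
c\left\{2\gamma+\frac{\log(m/\gamma)}{(k-m+1)\log(B/2)}\right\} \tag{5}
$$
*of the law of $\Phi(a)$. Conversely, for every $B$ there is an additive sketch of dimension $m$ that determines $J_m$ whenever the non-zero entries of $a$ lie in $[1,B]$.*

*Proof.* By Proposition 3, it suffices to simulate $Aa$. Let $x_i$ be $w_i$ times the $i$th column of $A$, so that $Aa=\sum_{i\in T}u_ix_i$. For $W\subseteq\mathcal I$, define
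$$
\mathcal C(W)=\Big\{\sum_{i\in W}t_ix_i:\ \sum_{i\in W}|t_i|\le1\Big\}.
$$
Call $i\in T$ *visible* if $x_i\notin\gamma\,\mathcal C(T)$, and let $T^\circ$ be the set of visible types.

*Step 1: few types are visible.* Among the vectors $x_i$, $i\in T$, choose a basis of their span with maximal volume. It has at most $m$ members. By Cramer's rule, every other $x_i$ has coefficients of modulus at most 1 in this basis. Put
$$
\rho_i=\inf\{r\ge0:\ x_i\in r\,\mathcal C(T\setminus\{i\})\}\in[0,\infty].
$$
A visible type outside the basis satisfies $\gamma<\rho_i\le m$. Given $T$ and the other weights, $\rho_i$ is a fixed multiple of $w_i$. The probability that it lies in $(\gamma,m]$ is therefore at most $\log(m/\gamma)/\log(B/2)$. By Markov's inequality,
$$
\mathrm P_c(|T^\circ|>k)\le\frac{c\log(m/\gamma)}{(k-m+1)\log(B/2)}. \tag{6}
$$

*Step 2: a search finds exactly the visible types.* Fix $w$, and examine types one at a time for membership of $T$. Let $H$ contain the types found present, and let $W$ contain all types not yet found absent. While some unexamined $i$ satisfies $x_i\notin\gamma\,\mathcal C(W)$, examine the least such $i$.

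Since $T\subseteq W$ throughout, every type found present is visible. When the search ends, $x_i\in\gamma\,\mathcal C(W)$ for all $i\in W\setminus H$. As $\gamma<1$, a positive maximum of $|y\cdot x_i|$ over $i\in W$ must be attained in $H$, for any vector $y$. Comparing support functions gives $\mathcal C(W)=\mathcal C(H)$. Since $H\subseteq T\subseteq W$, it follows that
$$
H=T^\circ,\qquad \mathcal C(T^\circ)=\mathcal C(T). \tag{7}
$$

After the search ends, examine the remaining types in increasing order. Let $T^*\subseteq\{1,\dots,n\}$ be the set of times at which the answer is "present". For fixed $w$, the map $T\mapsto T^*$ is a bijection that preserves size. Hence $T^*$ has law $\mathrm P_c$ and is independent of $(w,u)$.

Let $H_k$ consist of the first $k$ types found present by the search, or all of them if it finds fewer. Then $H_k$ is a function of $w$ and $J_1(T^*),\dots,J_k(T^*)$. By drawing $w$ and $u$ ourselves, we can therefore simulate $\sum_{i\in H_k}u_ix_i$ exactly from $J_k$. Moreover, $H_k=T^\circ$ outside the event in (6).

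*Step 3: the other types have little effect.* Condition on $T$, on $w$, and on the $u_i$ with $i\notin T^\circ$. By (7), we can write
$$
\sum_{i\in T\setminus T^\circ}u_ix_i=\sum_{i\in T^\circ}t_ix_i,\qquad\sum_{i\in T^\circ}|t_i|\le2c\gamma.
$$
Thus $Aa=\sum_{i\in T^\circ}(u_i+t_i)x_i$. Translating the uniform law on a unit cube by $t$ changes it by at most $\sum_i|t_i|$ in total variation. So the law of $Aa$ is within $2c\gamma$ of that of $\sum_{i\in T^\circ}u_ix_i$. Together with (6), this proves (5).

*The converse.* Take $M>Bn^m$, and let the $i$th column of $A$ be $M^{-i}(1,i,\dots,i^{m-1})^{\mathsf T}$. Suppose the supports of $a$ and $a'$ have different values of $J_m$. Let $i$ be the least type belonging to exactly one support. Fewer than $m$ common types precede $i$; let $p$ be the monic polynomial with those types as its roots. Then
$$
\sum_l p(l)M^{-l}(a_l-a_l')
$$
is a linear function of $A(a-a')$. Its terms with $l<i$ vanish, and the term $l=i$ has modulus at least $M^{-i}$. The later terms total at most $Bn^mM^{-i-1}<M^{-i}$ in modulus. Hence $Aa\ne Aa'$. ∎

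With $k=m$, the error (5) tends to zero if we let $B\to\infty$ and then $\gamma\to0$. In this limit, the additive and maximal classes have the same best experiment. Taking $k$ slightly larger than $m$ will allow much smaller values of $B$.

### 4.3 Integer counts and floating point registers

Real quantities are unnecessary if the registers are read to finite relative precision. For $b\ge1$, let $\operatorname{fl}_b(y)$ be $y$ truncated to $b$ significant binary digits, with its sign and exponent kept exactly. We apply it to vectors coordinatewise.

**Proposition 4.** *Let $A$ be any real $m\times n$ matrix, let $a$ be given by (4), and let $Q\ge1$. If $a_i'=\lceil Qa_i\rceil$, then*
$$
\mathrm P_c\{\operatorname{fl}_b(Aa')\ne\operatorname{fl}_b(QAa)\}\le8m\,(2^bc/Q)^{1/2}.
$$

*Proof.* Put $\xi=(2^bc/Q)^{1/2}$; we may assume $0<\xi<1$. Fix $T$ and a row $j$, and let $M=\max_{i\in T}|A_{ji}|$. If $M=0$, both registers vanish. Otherwise, $Y=Q(Aa)_j$ differs from $(Aa')_j$ by at most $cM$. Condition on everything except the $u_i$ of a type attaining $M$. Then $Y$ is uniform on an interval of length $\lambda\ge QM$.

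The event $|Y|<\xi\lambda$ has probability at most $2\xi$. The truncation cell containing a non-zero $y$ has length greater than $2^{-b}|y|$. So the rest of the interval meets at most $2^b/\xi+4\le3\cdot2^b/\xi$ cells. The truncations can differ only if $Y$ is within $cM$ of an end of its cell. The total probability is therefore at most $2\xi+6\cdot2^bc/(\xi Q)=8\xi$. Now sum over the rows. ∎

## 5 Minimax risk of projection and maximal sketches

We consider three design problems.

- **(M)** Choose a randomised maximal sketch of dimension $m$. The inputs are the vectors $1_T$.
- **(A)** Choose a randomised additive sketch of dimension $m$. The inputs have their non-zero entries in $[1,B]$.
- **(F)** Choose a random real $m\times n$ matrix $A$ and observe $\operatorname{fl}_b(Aa)$. The inputs are the integer vectors in $\{0,\dots,B\}^n$.

In each problem, let
$$
\mathcal R(L)=\inf\ \sup\ \mathrm E\,L(\hat c/c).
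$$
The infimum is over sketches and estimators, and the supremum is over non-zero inputs. We use the losses $L_2(x)=(x-1)^2$, with $m\ge3$, and $L_\epsilon(x)=\mathbb I(|x-1|>\epsilon)$, with $0<\epsilon<1$.

Let $G_m\sim\mathrm{Gamma}(m,1)$, and put $r_m(L)=\min_{\beta>0}\mathrm E\,L(\beta/G_m)$. Differentiating in $\beta$ gives
$$
r_m(L_2)=\frac1{m-1},\qquad
r_m(L_\epsilon)=\mathrm P\left(\Big|\frac{G_m}{m\kappa}-1\Big|>\epsilon\right),\qquad
\kappa=\frac1{2\epsilon}\log\frac{1+\epsilon}{1-\epsilon}. \tag{8}
$$
The minima occur at $\beta=m-2$ and $\beta=m\kappa(1-\epsilon^2)$, respectively.

We first bound the risk of estimators based on $J_k$, using the classical flat-prior argument for a location family. Write $\zeta_k=\log(k/G_k)$ and $\mu_k(\ell)=\inf_{s\in\mathbb R}\mathrm E\,\ell(s+\zeta_k)$.

**Proposition 5.** *Let $N,D>0$. Draw $\log\theta$ uniformly from an interval of length $D$ with left endpoint $\log(N/n)$. Given $\theta$, include each type in $T$ independently with probability $1-e^{-\theta}$. Let $\ell:\mathbb R\to[0,1]$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$. Every positive, possibly randomised, estimator based on $J_k$ satisfies*
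$$
\mathrm E\big[\ell\{\log(\hat c/c)\};\,c\ge1\big]\ \ge\ \mu_k(\ell)-\frac{2}{D\sqrt k}-2\Lambda\left(\frac1{\sqrt N}+\frac{Ne^D}{n}\right). \tag{9}
$$

*Proof.* Let $E_1,E_2,\dots$ be independent standard exponential variables, and take $G_k=E_1+\dots+E_k$. We can generate $T$ as the set of partial sums of the geometric variables $\lceil E_j/\theta\rceil$ that do not exceed $n$. Then $J_k$ is a function of
$$
Y=\log\theta+\zeta_k
$$
and of the proportions $E_j/G_k$, $j\le k$. These proportions are independent of $(\theta,Y)$. So $\log(\hat c/n)$ is a randomised estimator $d(Y)$ of $t=\log\theta$, and we may condition on its randomisation.

Let $f$ be the density of $\zeta_k$. For every $y$,
$$
\int_{\mathbb R}f(y-t)\,[1-\ell\{d(y)-t\}]\,dt\le1-\mu_k(\ell).
$$
Integrate over $y$ in the prior interval and divide by $D$. The probability that $Y$ falls outside that interval is at most $\mathrm E|\zeta_k|/D$. Therefore
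$$
\mathrm E\,\ell\{d(Y)-t\}\ge\mu_k(\ell)-\mathrm E|\zeta_k|/D.
$$
With $\psi$ the digamma function, $\mathrm E\zeta_k^2=\psi'(k)+\{\log k-\psi(k)\}^2\le3/k$. Hence $\mathrm E|\zeta_k|\le2/\sqrt k$.

It remains to replace $n\theta$ by $c$. This costs at most $2\Lambda|c/(n\theta)-1|$. To see this, use the Lipschitz property when $|c/(n\theta)-1|\le1/2$, and use $\ell\le1$ otherwise, including when $c=0$. The binomial mean and variance give
$$
\mathrm E\big(|c/(n\theta)-1|\bigm|\theta\big)\le(n\theta)^{-1/2}+\theta,
$$
and (9) follows. ∎

**Theorem 3.** *The following statements hold in each of (M), (A) and (F), for $L=L_2$ and $L=L_\epsilon$. Conditions on $B$ are omitted in (M), and we put $b=0$ in (A).*

1. *For all $n$, $B$ and $b$, we have $\mathcal R(L)\le r_m(L)$. The maximal-term sketch achieves this risk in (M). Stable projections approach it in (A) and (F) as their index tends to zero.*
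2. *For fixed $m$ and $b$,*
$$
\lim_{n,B\to\infty}\mathcal R(L)=r_m(L).
$$
3. *Suppose $m\to\infty$, with $n\ge m^2$ and $\log(2^{-b}B)/\log m\to\infty$. Then, for each fixed $z>0$ and a standard normal variable $Z$,*
$$
m\,\mathcal R(L_2)\to1,\qquad \mathcal R(L_{z/\sqrt m})\to\mathrm P(|Z|>z).
$$

*Proof.* *Part 1.* We use the pivots of Clifford & Cosma (2012), with $\beta$ chosen as after (8). If $Y_1,\dots,Y_m$ are maxima of independent uniform hash values, then $-c\sum_j\log Y_j$ has the law of $G_m$. Hence $\hat c=-\beta/\sum_j\log Y_j$ has risk $r_m(L)$ on every input.

For (A) and (F), let the entries of $A$ be independent positive stable variables with Laplace transform $\exp(-\lambda^\alpha)$. The registers are $V_j=(\sum_ia_i^\alpha)^{1/\alpha}X_j$, where the $X_j$ are independent with the same stable law. Put $\hat c=\beta/\sum_jV_j^{-\alpha}$, using the truncated registers in (F). Truncation changes a register by a factor between $1/2$ and 1. So, on every input,
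$$
2^{-\alpha}\frac{\beta}{\sum_jX_j^{-\alpha}}\le\frac{\hat c}{c}\le B^\alpha\frac{\beta}{\sum_jX_j^{-\alpha}}.
$$
As $\alpha\to0$, $X_j^{-\alpha}$ converges in law to a standard exponential variable (Zolotarev, 1986). This settles $L_\epsilon$. For $L_2$, bound the sum below by the geometric mean and use $\mathrm EX_j^s=\Gamma(1-s/\alpha)/\Gamma(1-s)$ for $s<\alpha$. This gives
$$
\mathrm E\Big(\sum_jX_j^{-\alpha}\Big)^{-5/2}\le\left[\frac{\Gamma\{1-5/(2m)\}}{\Gamma\{1-5\alpha/(2m)\}}\right]^m.
$$
The right side stays bounded as $\alpha\to0$ when $m\ge3$, so the losses are uniformly integrable.

*A common lower bound.* We may assume $\hat c\ge1$, since raising an estimate to 1 increases neither loss. Draw $T$ as in Proposition 5. Given $c$, it has law $\mathrm P_c$, and $\mathrm Ec\le Ne^D$.

In (A), draw the quantities from (4). In (F), draw them from (4) with $B/Q$ in place of $B$, and pass to the integer counts $\lceil Qa_i\rceil\le B$. Apply Theorem 1 or 2, and Proposition 4 where needed, for each value of the seed. Every procedure then satisfies
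$$
\sup\ \mathrm E\,\ell\{\log(\hat c/c)\}\ \ge\ \mu_k(\ell)-\frac2{D\sqrt k}-2\Lambda\left(\frac1{\sqrt N}+\frac{Ne^D}n\right)-\eta. \tag{10}
$$
In (M), we take $k=m$ and $\eta=0$. In (F), for any $k\ge m$, $0<\gamma<1$ and $1\le Q<B/2$, we can take
$$
\eta=Ne^D\left\{2\gamma+\frac{\log(m/\gamma)}{(k-m+1)\log\{B/(2Q)\}}\right\}+8m\left(\frac{2^bNe^D}{Q}\right)^{1/2}. \tag{11}
$$
In (A), the same formula holds with $Q=1$ and the last term omitted.

*Part 2.* Take $k=m$. Let $n,B\to\infty$; then let $\gamma\to0$ and, in (F), $Q\to\infty$; finally let $N,D\to\infty$. All error terms in (10) vanish. After rescaling $\ell$, we obtain $\liminf\mathcal R(L)\ge\mu_m(\ell)$ for every bounded Lipschitz function with $0\le\ell(y)\le L(e^y)$.

For the two losses, take respectively
$$
\ell_C(y)=\min\{(e^y-1)^2,C\},\qquad \ell_C(y)=\min\{1,\,C(|e^y-1|-\epsilon)_+\}.
$$
The functions $s\mapsto\mathrm E\,\ell_C(s+\zeta_m)$ are continuous on the compact interval $[-\infty,\infty]$, and they increase with $C$. Their minima therefore converge to the minimum of their limit. This limit is $\mathrm E\,L(me^s/G_m)$ for finite $s$, and is at least 1 at both endpoints. Hence $\mu_m(\ell_C)\to r_m(L)$, which matches Part 1.

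*Part 3.* Choose $\omega\to\infty$ so slowly that $\omega=o(\sqrt m)$ and, in (A) and (F), $\omega^2\log m=o\{\log(2^{-b}B)\}$. Take $D=1$ and $N=\omega m$. In (A) and (F), take $k=m+\lceil m/\omega\rceil$ and $\gamma=m^{-2}$. In (F), also take $Q=2^bm^4$. Then (11) gives $\eta\to0$.

Let $\ell(y)=g(\sqrt m\,y)$, where $g\ge0$ is a fixed bounded Lipschitz function that is even and non-decreasing on $[0,\infty)$. Here $\Lambda=O(\sqrt m)$, so the other errors in (10) are $O(\omega^{-1/2}+\omega/\sqrt m)$ and tend to zero. Since $k/m\to1$, the variable $\sqrt m\,\zeta_k$ converges in law to $Z$. The expectations of the translates of $g$ converge uniformly, because these functions share a bound and a Lipschitz constant. Thus
$$
\mu_k(\ell)\to\inf_s\mathrm E\,g(s+Z)=\mathrm E\,g(Z),
$$
where the equality follows from the symmetry and unimodality of the normal density.

For $L_2$, take $g(s)=\min(s^2,C)$. Then $mL_2(e^y)\ge\{1-o(1)\}g(\sqrt m\,y)$ uniformly in $y$. For $L_{z/\sqrt m}$, take $g(s)=\min\{1,C(|s|-z')_+\}$ with $z'>z$. Then $L_{z/\sqrt m}(e^y)\ge g(\sqrt m\,y)$ for all $y$ once $m$ is large. Letting $C\to\infty$ and $z'\downarrow z$ gives the two lower bounds. The matching upper bounds follow from Part 1, (8) and the central limit theorem. ∎

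Theorem 3 determines the dimension needed for an $(\epsilon,\delta)$-approximation, that is, for $\mathrm P(|\hat c-c|>\epsilon c)\le\delta$ on every input. Dimension $m$ suffices for all $n$ and $B$ if $r_m(L_\epsilon)<\delta$, and it does not if $r_m(L_\epsilon)>\delta$. Similarly, a root mean squared relative error of 1% for all $n$ and $B$ requires at least 10,001 dimensions. The maximal-term sketch achieves it with exactly that number.

Part 3 shows that the lower bound does not rely on exponentially large counts. For any tolerance $\nu>0$ there is an exponent $p$ such that $\mathcal R(L_2)\ge(1-\nu)/m$ for all large $m$, whenever $n\ge m^2$ and $B\ge2^bm^p$.

## 6 Conclusion

The common variance $c^2/m$ of maximal-term, order statistic and stable projection sketches is a consequence of dimension and recursive computability. In the limiting minimax problem, each dimension of a continuous sketch is worth one exponential observation. For maximal sketches more is true: the bottom-$m$ sketch is the most informative experiment on every finite universe. For additive sketches the same experiment is best in the limit of a wide range of quantities.

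The results have three limitations. They count dimensions, so they do not settle the optimal number of bits. They concern functions of the accumulation vector, and so exclude order-dependent estimators, which can halve the variance by using the history of the sketch (Ting, 2014; Cohen, 2015). Finally, the additive lower bounds require $B$ to grow. Some growth is necessary, since a single sum gives $c$ exactly when $B=1$. We have not determined whether $B\to\infty$ alone suffices for problem (A) in Part 3 of Theorem 3.
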